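\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{cite}
\usepackage{hyperref}

\title{The Optimal Number of Projections in Lasso Screening}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\FS}{\mathcal{F}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\bmu}{\bar{\mu}}
\newcommand{\vzero}{\mathbf{0}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vf}{\mathbf{f}}
\newcommand{\vg}{\mathbf{g}}
\newcommand{\vh}{\mathbf{h}}
\newcommand{\vn}{\mathbf{n}}
\newcommand{\vp}{\mathbf{p}}
\newcommand{\vq}{\mathbf{q}}
\newcommand{\vr}{\mathbf{r}}
\newcommand{\vt}{\mathbf{t}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
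\newcommand{\vz}{\mathbf{z}}
\newcommand{\val}{\boldsymbol{\alpha}}
\newcommand{\vth}{\boldsymbol{\theta}}
\newcommand{\vpsi}{\boldsymbol{\psi}}
\newcommand{\vxi}{\boldsymbol{\xi}}
\newcommand{\vze}{\boldsymbol{\zeta}}
\newcommand{\vchi}{\boldsymbol{\chi}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rank}{rank}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}
\maketitle

\begin{abstract}
Screening speeds up the lasso by discarding features that cannot appear in its solution. For each feature, a typical test maximizes a linear function over the intersection of a ball in $\R^n$ with $m$ half spaces. Wang and Ramadge showed that $m$ projections of the feature determine this maximum. We find, up to absolute constants, how many projections are needed to obtain it within a small error $\eps$. If the normalized region contains a ball of radius $\rho$, the answer is
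\[
\min\bigl\{n,\ m,\ (\rho\eps)^{-2}\log(2+m\rho^2\eps^2)\bigr\}.
\]
The upper bound is attained by a randomized test that is safe on every run. The lower bound holds for all randomized and adaptive procedures, including those tailored to the region. For fixed $\rho$ and $\eps$, the number of projections therefore drops from $m$ to order $\log m$. For thin regions, order $m$ projections are necessary even at constant error.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Given a target $\vy\in\R^n$ and a dictionary $B=[\vb_1,\dots,\vb_p]$ of unit norm features, the lasso \cite{Tib}
\begin{equation}\label{eq:lasso}
\min_{\vw\in\R^p}\quad \tfrac12\|\vy-B\vw\|_2^2+\lambda\|\vw\|_1
\end{equation}
represents $\vy$ using a small number of features. When $B$ is large, much time and memory can be saved by identifying unused features before solving \eqref{eq:lasso}. This is the purpose of safe screening \cite{ElG,XWR}. One encloses the dual solution in a region $\RR$ and evaluates
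\begin{equation}\label{eq:mu}
\mu(\vb)=\max_{\vth\in\RR}\ \vth^T\vb .
\end{equation}
A feature $\vb$ with $\mu(\vb)<1$ and $\mu(-\vb)<1$ has zero weight and can be discarded.

The usual region is a ball cut by $m$ half spaces. Explicit tests exist for $m\le2$ \cite{XWR}, and better choices of the ball and the cuts have been found since \cite{FGS,YY,TEDH}. Additional cuts make the test stronger, but also more expensive. Wang and Ramadge \cite{WR} used a symmetry argument to limit this expense. They proved that, once the ball is centered, \eqref{eq:mu} is a function of the $m$ inner products of $\vb$ with the normals of the half spaces.

A safe test does not require the exact value of \eqref{eq:mu}. Any upper bound will do, a fact also used in screening with approximate dictionaries \cite{DG}. So it is natural to ask how many projections of $\vb$ are needed when an error $\eps$ is allowed. The answer involves the radius $\rho$ of a ball inscribed in the normalized region.

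The closest earlier results concern random projections of convex programs. These include constrained least squares \cite{PW}, linear programs \cite{VPL}, quadratic programs over a ball and a polyhedron \cite{VPDL}, and the recent chaining analysis of Dey and Xu \cite{DX}. Barman, Bhattacharyya and Ghoshal \cite{BBG} test sparsity by checking membership in a projected convex hull, and ask for lower bounds on the number of linear queries. For our problem these techniques point to order $(\rho\eps)^{-2}\log m$ Gaussian projections. A logarithmic dependence on $m$ is thus expected, and we claim no credit for it. In the other direction, Vu et al.\ \cite{VLPRT} bound from below the loss caused by restricting a linear program to a Gaussian subspace. Their bounds apply to that particular method.

In this paper we show that the optimal number of projections is of order
\begin{equation}\label{eq:Gamma}
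\Gamma=\min\left\{n,\ m,\ \frac{\log(2+m\rho^2\eps^2)}{\rho^2\eps^2}\right\}
\end{equation}
for all $n$ and $m$, all $\rho\le1/4$, and all $\eps$ below an absolute constant (Theorem~\ref{thm:main}). The upper bound sharpens $\log m$ to $\log(2+m\rho^2\eps^2)$, and the procedure never underestimates \eqref{eq:mu}. Most of the work lies in the lower bound, which allows exact real projections, chosen adaptively with full knowledge of the region. In particular, without a condition on $\rho$, the count $m$ of \cite{WR} cannot be reduced by more than a constant factor, even at constant error.

Expression \eqref{eq:Gamma} has the same form as the sharp Johnson--Lindenstrauss dimension \cite{LN,AK,Jain}, but the problems differ. There, a map is chosen with all the points in view. Here the normals are known at no cost, and the feature is seen only through its projections. It is also not automatic that the logarithm survives adaptivity. In sparse recovery, adaptivity reduces it to a double logarithm \cite{IPW}.

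\section{Core Problem}
\label{sec:core}

Let the ball defining $\RR$ have center $\vq$ and radius $r$. As in \cite{WR}, substituting $\vth=\vq+r\vz$ gives $\mu(\vb)=\vq^T\vb+r\bmu(\vb)$, where
\begin{equation}\label{eq:core}
\bmu(\vb)=\max_{\vz\in\FS}\ \vz^T\vb,\qquad
\FS=\{\vz\in\R^n:\ \|\vz\|\le1,\ N^T\vz+\vpsi\le\vzero\}.
\end{equation}
The columns $\vn_1,\dots,\vn_m$ of $N$ are the unit normals, and $\|\cdot\|$ is the Euclidean norm. We assume that $\|\vb\|=1$ and that $\FS$ contains a ball of radius $\rho>0$, with any center.

A \emph{query} to $\vb$ selects a vector $\vu$ and returns the projection $\vu^T\vb$. A \emph{procedure} knows $(N,\vpsi)$, makes queries, and outputs a number. It may use randomness, each query may depend measurably on earlier answers, and its other computations are unrestricted. It is \emph{$\eps$-accurate} if, for every unit $\vb$, its output is within $\eps$ of $\bmu(\vb)$ with probability at least $2/3$. It is \emph{safe} if its output is always at least $\bmu(\vb)$.

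Let $d^*(n,m,\rho,\eps)$ be the least $d$ such that every set $\FS$ as above, with at most $m$ half spaces, has an $\eps$-accurate procedure making at most $d$ queries. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

We will use the dual objective
\[
F(\val)=\|\vb-N\val\|-\vpsi^T\val ,
\]
and we write $L=2/\rho$ and $\Lambda=\{\val\in\R^m:\val\ge\vzero,\ \|\val\|_1\le L\}$.

\begin{lemma}\label{lem:dual}
$\bmu(\vb)=\min_{\val\ge\vzero}F(\val)$, and the minimum is attained in $\Lambda$.
\end{lemma}

\begin{proof}
$F(\val)$ is the maximum of $\vz^T\vb-\val^T(N^T\vz+\vpsi)$ over the unit ball. Since $\FS$ has an interior point, strong duality holds and the minimum is attained. The center $\vz_0$ of the inscribed ball satisfies $\vn_i^T\vz_0+\psi_i\le-\rho$ for all $i$. Hence $F(\val)\ge-1+\rho\|\val\|_1$. Since $F(\vzero)=1$, every minimizer lies in $\Lambda$.
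\end{proof}

Because $\|\vb-N\val\|^2=1-2(N\val)^T\vb+\|N\val\|^2$, one query evaluates $F(\val)$. The same identity recovers the theorem of \cite{WR}: $\rank N\le\min\{n,m\}$ queries determine $\bmu(\vb)$ exactly.

\section{A Safe Approximation of $\bmu$}
\label{sec:upper}

We estimate the correlations between the normals and the current residual from Gaussian queries. Making all $m$ estimates accurate would cost a factor $\log m$. Instead we allow a few poor estimates and repair those on which the optimizer relies. Drawing a fresh sketch at each iterate is an idea familiar from \cite{PW2}.

\begin{lemma}\label{lem:stage}
Let $0<\tau\le1$, and suppose that $\val_0\in\Lambda$ and $(N\val_0)^T\vb$ are known. With at most $C\tau^{-2}\log(2+m\tau^2)$ queries one can find $\val\in\Lambda$, together with $(N\val)^T\vb$, such that
\[
\E F(\val)-\bmu(\vb)\le\tfrac14\bigl(F(\val_0)-\bmu(\vb)\bigr)+16L\tau .
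\]
\end{lemma}

\begin{proof}
The number $t_0=\|\vb-N\val_0\|$ is known. If $t_0=0$, then $\vb$ is known and we return a minimizer of $F$. Otherwise put $\vv=(\vb-N\val_0)/t_0$ and $\vy=N^T\vv$. A query to $\vv$ costs one query to $\vb$. For $\val\in\Lambda$ and $t\ge t_0/4$, define
\[
G_{\vy}(\val,t)=\frac{1-2\val^TN^TN\val_0-2t_0\vy^T\val+\|N\val\|^2}{2t}+\frac t2-\vpsi^T\val .
\]
The numerator equals $\|\vb-N\val\|^2$, so $F(\val)\le G_{\vy}(\val,t)$. Only $\vy$ is unknown in this formula, and for any substitute $\hat\vy$,
\begin{equation}\label{eq:perturb}
|G_{\hat\vy}(\val,t)-G_{\vy}(\val,t)|\le4\sum_i|\hat y_i-y_i|\,\alpha_i .
\end{equation}
Let $\val^*\in\Lambda$ minimize $F$. Set $\val^\circ=(\val_0+3\val^*)/4$ and $t^\circ=(t_0+3\|\vb-N\val^*\|)/4$. Then $t^\circ\ge t_0/4$ and $\|\vb-N\val^\circ\|\le t^\circ$. Hence
\begin{equation}\label{eq:compare}
G_{\vy}(\val^\circ,t^\circ)\le t^\circ-\vpsi^T\val^\circ=\tfrac14F(\val_0)+\tfrac34\bmu(\vb).
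\end{equation}

We first form the estimates. Take $d=\lceil C\tau^{-2}\log(2+m\tau^2)\rceil$ independent standard Gaussian vectors $\vg_j$, and set $\hat y_i=d^{-1}\sum_j(\vg_j^T\vn_i)(\vg_j^T\vv)$. Each summand has mean $y_i$ and is a product of two standard normal variables. Bernstein's inequality \cite[Section 2.8]{Ver} gives
\[
\Pr(|\hat y_i-y_i|>u)\le2e^{-cd\min\{u^2,u\}}\le 2e^{-cd\tau u}\qquad(u\ge\tau).
\]
Put $f_i=(|\hat y_i-y_i|-\tau)_+$. If the constant in $d$ is large enough, then $d\ge\tau^{-2}$, and integration yields
\begin{equation}\label{eq:excess}
\E f_i\le\frac{2e^{-cd\tau^2}}{cd\tau}\le\frac{\tau}{2+m\tau^2},
\qquad\text{so}\qquad \frac{\E\|\vf\|_1}{d}\le\tau .
\end{equation}

We now run $d$ rounds of two queries each. In round $h$, let $(\val_h,t_h)$ minimize $G_{\hat\vy}$ for the current $\hat\vy$. A minimizer exists because $\Lambda$ is compact and $G_{\hat\vy}\to\infty$ uniformly as $t\to\infty$. Query $(N\val_h)^T\vb$. Then pick index $i$ with probability $(\val_h)_i/L$, and no index with the remaining probability. If $i$ is picked, query $y_i$ and replace $\hat y_i$ by $y_i$. After the last round, return the $\val_h$ with the smallest value of $F$.

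Let $\vf_h$ be $\vf$ with the entries repaired before round $h$ set to zero. Applying \eqref{eq:perturb} at $(\val_h,t_h)$ and at $(\val^\circ,t^\circ)$ gives
\[
F(\val_h)\le G_{\vy}(\val^\circ,t^\circ)+4\bigl(2L\tau+\vf^T\val^\circ+\vf_h^T\val_h\bigr).
\]
Since $\val^\circ$ is not random, $\E\,\vf^T\val^\circ\le L\tau$. The sampling rule gives
\[
\E\,\vf_h^T\val_h=L\,\E\bigl(\|\vf_h\|_1-\|\vf_{h+1}\|_1\bigr).
\]
These terms telescope, so by \eqref{eq:excess} their average over $h$ is at most $L\tau$. The smallest $F(\val_h)$ is at most the average, and \eqref{eq:compare} completes the proof.
\end{proof}

\begin{proposition}\label{pro:upper}
For $0<\eps\le1$, at most $C\Gamma$ queries suffice to find $\val\ge\vzero$ and $(N\val)^T\vb$ with $\E F(\val)\le\bmu(\vb)+\eps/3$. The procedure that outputs $F(\val)$ is safe and $\eps$-accurate.
\end{proposition}

\begin{proof}
If $\Gamma=\min\{n,m\}$, minimize $F$ exactly. Otherwise start from $\val=\vzero$ and apply Lemma~\ref{lem:stage} with $\tau=2^{-j}$ for $j=1,\dots,J$, where $J=\lceil\log_2(192/(\rho\eps))\rceil$. The expected gaps satisfy $\Delta_0\le2$ and $\Delta_j\le\Delta_{j-1}/4+16L2^{-j}$. By induction $\Delta_j\le32L2^{-j}$, so $\Delta_J\le\eps/3$. The number of queries is at most
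\[
C\sum_{j\le J}4^j\bigl[\log(2+m4^{-J})+(J-j)\log4\bigr]\le C4^J\log(2+m4^{-J})\le C\Gamma .
\]
Lemma~\ref{lem:dual} gives safety, and Markov's inequality gives accuracy.
\end{proof}

\section{A Tree Code with a Short Convex Description}
\label{sec:tree}

We turn to the lower bound. When $\vpsi=\vzero$, Lemma~\ref{lem:dual} says that $\bmu(\vb)$ is the distance from $\vb$ to the cone generated by the normals. So we seek one bit of information that can be read from a distance to a convex set, but not from a few projections. In this section we encode the bit so that Gaussian noise hides it. In the next we make exact projections behave like noisy ones.

The code applies Shamir's secret sharing \cite{Sha} recursively. Recursive sharing against random leakage \cite{AIS} and the reduction of noise to erasures \cite{DDF} both come from cryptography. We let the alphabet grow with the level, which keeps the relative distance bounded below at every depth.

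Fix powers of two $k,s\ge1$ and put $\ell=ks$. For $j\ge0$, let $\FF_j$ denote the field with $q_j=2^{j+1}$ elements. For $j\ge1$, fix a surjective additive map $\phi_j\colon\FF_j\to\FF_{j-1}$. Leaves have level $0$. A node of level $j\ge1$ has $q_j$ children, indexed by $\FF_j$, and so has $\ell_j=q_1\cdots q_j$ leaves below it. Set $\ell_0=1$. Let $j_1$ be the largest $j$ with $\ell_j\le\ell$. We take a forest of $\ell/\ell_{j_1}<2^{j_1+2}$ trees with roots of level $j_1$. It has $\ell$ leaves.

Nodes of level $j$ carry labels in $\FF_j$. All roots receive the same label, $0$ or $1$, which we call the \emph{secret}. A node of level $j\ge1$ with label $\sigma$ draws an independent uniform $\pi\in\FF_j$, and gives its child $t\in\FF_j$ the label
\begin{equation}\label{eq:share}
\phi_j(\pi+t\sigma).
\end{equation}
A labeling that can arise from rule \eqref{eq:share} is \emph{valid}. Writing the leaf labels as signs gives the \emph{codeword} $\vx\in\{\pm1\}^\ell$. The rule has two properties.
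\begin{itemize}
\item[(P1)] The label of any single child is uniform, whatever $\sigma$ is.
\item[(P2)] If $\sigma\ne\sigma'$, then $(\sigma,\pi)$ and $(\sigma',\pi')$ give different labels to exactly a fraction $1-2^{-j}$ of the children.
\end{itemize}
For (P2), note that $t\mapsto\pi-\pi'+t(\sigma-\sigma')$ is a bijection and that $\ker\phi_j$ has index $q_{j-1}=2^j$.

\begin{lemma}\label{lem:noise}
Let $\vg$ be a standard Gaussian vector independent of $\vx$. The laws of $2^{-10}\vx+\vg$ under the two secrets are within $2^{-8}$ in total variation.
\end{lemma}

\begin{proof}
The unit variance normal laws with means $\pm2^{-10}$ are at total variation distance $p_0\le2^{-10}$. So they can be written as $(1-p_0)\nu+p_0\nu_\pm$ for probability measures $\nu,\nu_+,\nu_-$. It is therefore enough to treat an observer who sees each leaf independently with probability $p_0$.

Call a leaf \emph{exposed} if it is seen, and call any other node exposed if at least two of its children are. Fix the set of seen leaves. We claim that if a node is not exposed, then the law of the labels seen below it does not depend on its label. This is clear for a leaf. For any other node, the subtrees of its children are independent given the children's labels. By induction, only the label of an exposed child affects what is seen. There is at most one such child, and (P1) proves the claim.

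The probability $p_j$ that a node of level $j$ is exposed satisfies $p_j\le\binom{q_j}{2}p_{j-1}^2\le2^{2j+1}p_{j-1}^2$. By induction $p_j\le2^{-2j-10}$. Thus some root is exposed with probability at most $2^{j_1+2}\,2^{-2j_1-10}\le2^{-8}$.
\end{proof}

Next we describe the codewords with secret $0$ by local distributions and consistency conditions, as in linear programming decoding \cite{FWK}. An extra vector $\vchi$ records any failure of consistency.

\begin{lemma}\label{lem:sets}
There are at most $C\ell$ finite sets $V_i\subset\R^\ell\times\R^{\ell'}$, where $\ell'\le C\ell$, and numbers $r_i>0$, with the following properties.
\begin{enumerate}
\item[(a)] $\sum_i|V_i|\le Ck2^s$, the vectors in $V_i$ have norm at most $r_i$, and $\sum_ir_i\le6k\sqrt s$. Each coordinate is used by at most two of the sets.
\item[(b)] If $\vx$ is a codeword with secret $0$, then $(\vx,\vzero)\in\sum_iV_i$.
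\item[(c)] If $\vx$ is a codeword with secret $1$ and $(\vx',\vchi)\in\sum_i\conv V_i$, then
$\|\vx'-\vx\|+8\|\vchi\|\ge\sqrt\ell/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $j_0$ be the largest $j$ with $\ell_j\le s$, and put $\omega_j=(2^{j-j_0}\ell_j)^{1/2}$. The space $\R^{\ell'}$ has a basis vector $\ve_{u,\sigma}$ for each node $u$ of level $j$, $j_0\le j<j_1$, and each $\sigma\in\FF_j$. For a root $u$ we set $\ve_{u,\sigma}=\vzero$. There are two kinds of sets, and in both kinds a root may take only the label $0$.

Group the subtrees of level $j_0$ into $k$ \emph{cells} of $s$ leaves each. The set of a cell has one vector for each valid labeling of its subtrees. The first component of this vector holds the $s$ leaf signs and is zero elsewhere. The second is $\omega_{j_0}\sum_u\ve_{u,\sigma_u}$, where $u$ runs over the level $j_0$ nodes of the cell and $\sigma_u$ is the label of $u$. We take $r_i=\sqrt{2s}$. By (P2) the leaves determine the labeling, so the set has at most $2^s$ elements.

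For a node $u$ of level $j>j_0$ with children $u_t$, the set of $u$ consists of the vectors
\[
\Bigl(\vzero,\ \omega_j\ve_{u,\sigma}-\omega_{j-1}\sum_{t\in\FF_j}\ve_{u_t,\,\phi_j(\pi+t\sigma)}\Bigr),\qquad\sigma,\pi\in\FF_j .
\]
There are at most $q_j^2$ of them. Since $q_j\omega_{j-1}^2=\omega_j^2/2$, we may take $r_i=\sqrt2\,\omega_j$.

We first check (a) and (b). There are $\ell/\ell_j$ nodes of level $j$, the series $\sum_jq_j^2/\ell_j$ converges, and $\ell\le k2^s$. This gives the bounds on $\ell'$, on the number of sets, and on $\sum_i|V_i|$. For $h\ge1$ we have $\ell_{j_0+h}\ge8^{h-1}s$, so
\[
\sum_ir_i\le k\sqrt{2s}+\sqrt2\,\ell\sum_{h\ge1}\Bigl(\frac{2^h}{8^{h-1}s}\Bigr)^{1/2}=(\sqrt2+4)k\sqrt s .
\]
A leaf coordinate is used by one cell. The coordinate $(u,\sigma)$ is used only by the set of $u$ (its cell, if $u$ has level $j_0$) and by the set of its parent. For (b), choose from every set the vector given by the labeling of $\vx$. The second components then cancel.

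We now prove (c). Call the labels that produced $\vx$ \emph{true}. The point $(\vx',\vchi)$ arises from one probability distribution on the choices in each set. For a node $u$ of level $j\ge j_0$, let $\delta_u$ be the probability that its label is not the true one, under the distribution for the set of $u$. If $u$ is not a root, let $\delta_u'$ be the same probability under the distribution for its parent. Write $\bar\delta_j$ and $\bar\delta_j'$ for the averages over level $j$.

We have $\bar\delta_{j_1}=1$, and (P2) gives $\bar\delta'_{j-1}\ge(1-2^{-j})\bar\delta_j$. The entry of $\vchi$ at $u$ and its true label is $\omega_j(\delta_u'-\delta_u)$. By Cauchy--Schwarz,
\[
|\bar\delta_j'-\bar\delta_j|\le\sqrt{\ell_j/\ell}\ \frac{\|\vchi\|}{\omega_j}=2^{-(j-j_0)/2}\frac{\|\vchi\|}{\sqrt\ell}.
\]
These errors sum to at most $4\|\vchi\|/\sqrt\ell$. Below level $j_0$ we apply (P2) inside each cell, with no error. The expected fraction of leaves whose label is not true equals $\|\vx'-\vx\|_1/(2\ell)$. Hence
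\[
\frac{\|\vx'-\vx\|}{2\sqrt\ell}\ge\frac{\|\vx'-\vx\|_1}{2\ell}\ge\prod_{j\ge1}(1-2^{-j})-\frac{4\|\vchi\|}{\sqrt\ell}.
\]
The product exceeds $1/4$, which gives (c).
\end{proof}

\section{Hiding the Code from Adaptive Projections}
\label{sec:mask}

The noise of Lemma~\ref{lem:noise} would destroy the separation in Lemma~\ref{lem:sets}(c). We use a sparse mask instead. It acts like noise on a few projections, yet an $\ell_1$ constraint can remove it from the whole vector. Throughout, $o(1)$ denotes a quantity that tends to zero as $\ell\to\infty$, uniformly in all other choices.

We need Kashin's splitting theorem \cite{Kas}, \cite[Chapter 6]{Pis}. It states that there is an absolute $\kappa\in(0,1)$ such that, for every even $M$, some subspace $\mathcal{E}\subset\R^M$ of dimension $M/2$ satisfies
\begin{equation}\label{eq:kashin}
\|\vu\|_1\ge\kappa\sqrt M\,\|\vu\|\qquad\text{for all }\vu\in \mathcal{E}\cup \mathcal{E}^\perp .
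\end{equation}
Fix a power $\beta$ of $1/2$ with $\beta\le\kappa^2/48$, and set
\[
M=\ell/\beta,\qquad a=\kappa^2\sqrt\beta/32,\qquad\eta=2^{-10}a .
\]
Let $P$ be the orthogonal projection onto $\mathcal{E}$. Form $T\subset\{\ell+1,\dots,M\}$ by including each index independently with probability $\beta$. Let the mask $\vxi\in\R^M$ have independent standard normal entries on $T$ and zeros elsewhere. Both are independent of the codeword $\vx$. Put
\[
\vze=\vxi+\eta S\vx ,
\]
where $S$ multiplies the entries of $\vx$ by fixed signs and places them in the first $\ell$ coordinates.

We choose the signs so that, for one number $\nu_2$ and under both secrets,
\begin{equation}\label{eq:norm}
\E\,\bigl|\,\|P\vze\|^2-\nu_2\bigr|\le C\sqrt\ell .
\end{equation}
To see that this is possible, draw the signs uniformly. Then $\vze$ has the same law under both secrets, and its entries are independent and symmetric with fourth moments at most $3$. So $\vze^TP\vze$ has variance at most $C\|P\|_F^2\le C\ell$. Let $\nu_2$ be its mean, and fix signs for which the sum of the two expectations in \eqref{eq:norm} is at most its average.

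The first lemma is a standard null space argument from compressed sensing \cite{CT,KT}.

\begin{lemma}\label{lem:decode}
Suppose $|T|\le2\ell$. Let $\vx'\in\R^\ell$, and let $\vw\in\R^M$ vanish on the first $\ell$ coordinates and satisfy $\|\vw\|_1\le\|\vxi\|_1+\Delta\sqrt M$. Then
\[
\kappa\eta\,\|\vx'-\vx\|\le4\|P(\vw+\eta S\vx'-\vze)\|+2\Delta .
\]
\end{lemma}

\begin{proof}
Put $\vh=\vw+\eta S\vx'-\vze$ and $J=\{1,\dots,\ell\}\cup T$, so that $|J|\le\kappa^2M/16$. We have
\[
\|\vh_{J^c}\|_1=\|\vw\|_1-\|\vw_T\|_1\le\|\vh_T\|_1+\Delta\sqrt M .
\]
Hence $\|\vh\|_1\le2\|\vh_J\|_1+\Delta\sqrt M\le(\kappa\|\vh\|/2+\Delta)\sqrt M$. Applying \eqref{eq:kashin} to $\vh-P\vh$ gives
\[
\kappa\|\vh\|\le\|P\vh\|+\|\vh-P\vh\|_1/\sqrt M\le2\|P\vh\|+\kappa\|\vh\|/2+\Delta .
\]
The result follows since $\|\vh\|\ge\eta\|\vx'-\vx\|$.
\end{proof}

\begin{lemma}\label{lem:hide}
There is an absolute $c_1\in(0,1)$ such that, for any procedure making $d\le c_1\ell$ queries to $P\vze$, the laws of its output under the two secrets are within $2^{-8}+o(1)$ in total variation.
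\end{lemma}

\begin{proof}
We may fix the internal randomness of the procedure. A query to $P\vze$ is a query to $\vze$ by a vector in $\mathcal{E}$. By Gram--Schmidt, replacing redundant queries by new ones, we may take the queries $\vu_1,\dots,\vu_d\in \mathcal{E}$ to be orthonormal. The answers are $y_j=\vu_j^T\vze$, and $U_j=[\vu_1,\dots,\vu_j]$ is a function of $y_1,\dots,y_{j-1}$.

Call a subspace of $\mathcal{E}$ \emph{good} for $T$ if $\|\vu_T\|\ge2a\|\vu\|$ for all its vectors $\vu$, and \emph{bad} otherwise. We use the same words for a matrix whose columns span the subspace.

\emph{Step 1: a fixed subspace is usually good.}
By \eqref{eq:kashin}, a unit vector $\vu\in \mathcal{E}$ has at least $\kappa^2M/4$ entries of magnitude at least $\kappa/(2\sqrt M)$. At least $\kappa^2M/8$ of these lie beyond the first $\ell$ coordinates. By Chernoff's bound, $T$ contains at least $\beta\kappa^2M/16$ of them, except with probability $e^{-\kappa^2\ell/64}$. In that case $\|\vu_T\|\ge4a$. The unit sphere of a subspace of dimension at most $d$ has a $2a$-net of size at most $(1+1/a)^d$. So such a subspace is bad with probability at most
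\[
p_{\rm bad}=(1+1/a)^de^{-\kappa^2\ell/64}.
\]

\emph{Step 2: the density of the answers.}
Let $\Pi_T$ be the coordinate projection onto $T$, and put $\Sigma_j=U_j^T\Pi_TU_j$. If $U_j$ is good, then $\Sigma_j\succeq4a^2I$. Write $\varphi_\Sigma$ for the centered Gaussian density with covariance $\Sigma$. Given $T$ and $\vx$, the law of $\vy=(y_1,\dots,y_j)$, restricted to the set where $U_j(\vy)$ is good, has density
\begin{equation}\label{eq:density}
\varphi_{\Sigma_j(\vy)}\bigl(\vy-\eta\,U_j(\vy)^TS\vx\bigr).
\end{equation}
This follows by induction on $j$. Given the earlier answers, $\vxi$ is a Gaussian vector conditioned on the linear equations that they impose. So $y_j$ has the same conditional law as if $U_j$ had been fixed in advance. Note that \eqref{eq:density} is at most $(8\pi a^2)^{-j/2}$.

\emph{Step 3: the chosen subspace is usually good.}
With probability $1-o(1)$ we have $\|\vze\|\le2\sqrt M$, and then every vector of answers has norm at most $2\sqrt M$. If $U_d$ is bad, there is $j<d$ with $U_j$ good and $U_{j+1}$ bad, where the empty matrix $U_0$ counts as good. For a fixed $\vy\in\R^j$, the matrix $U_{j+1}(\vy)$ does not depend on $T$. By Steps 1 and 2 and Fubini's theorem, the probability that this occurs at a given $j\ge1$ with $\|\vy\|\le2\sqrt M$ is at most
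\[
(8\pi a^2)^{-j/2}\ \mathrm{vol}\{\vy\in\R^j:\|\vy\|\le2\sqrt M\}\ p_{\rm bad}
\le\Bigl(\frac{eM}{a^2j}\Bigr)^{j/2}p_{\rm bad}.
\]
For $j=0$ the probability is at most $p_{\rm bad}$. The sum over $j$ is at most $d\,(eM/(a^2d))^{d/2}p_{\rm bad}$. This is $o(1)$ for $d\le c_1\ell$ if $c_1$ is small enough. So under either secret, $U_d$ is good with probability $1-o(1)$.

\emph{Step 4: on good subspaces the mask contains white noise.}
Fix $T$. For $\vz\in\R^M$ and $\vy\in\R^d$, put
\[
K(\vy\mid\vz)=\varphi_{\Sigma_d(\vy)-a^2I}\bigl(\vy-U_d(\vy)^T\vz\bigr)
\]
if $U_d(\vy)$ is good, and $K(\vy\mid\vz)=0$ otherwise. Factor this Gaussian density into its successive conditional densities. The $j$-th factor, multiplied by the indicator that $U_j$ is good, is either zero or a normal density in $y_j$ determined by $\vz$ and $y_1,\dots,y_{j-1}$. Integrating out $y_d,\dots,y_1$ in turn gives $\int K(\vy\mid\vz)\,d\vy\le1$.

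Now take $\vz=\eta S\vx+a\vg$, with $\vg$ standard Gaussian in $\R^M$. For fixed $\vy$, the vector $U_d(\vy)^T\vg$ is standard Gaussian. So on the good set, $\E_{\vg}K(\vy\mid\vz)$ equals the density \eqref{eq:density}. For any measurable $A\subset\R^d$ it follows that
\[
\Pr(\vy\in A,\ U_d\text{ good}\mid T)=\E_{\vz}\int_AK(\vy\mid\vz)\,d\vy .
\]
The integral is a function of $\vz$ with values in $[0,1]$. Since $\eta=2^{-10}a$, Lemma~\ref{lem:noise} shows that its expectation changes by at most $2^{-8}$ when the secret changes. Averaging over $T$ and using Step 3 completes the proof.
\end{proof}

A procedure for the core problem also knows the norm of the feature exactly. To keep the norm from revealing the secret, we append an independent standard Gaussian vector $\vg'\in\R^{M'}$. Here $M'=C_1\ell$ for a large integer constant $C_1$. With $\nu_1=\E\|\vxi\|_1$, define
\begin{equation}\label{eq:v}
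\vv=\bigl(P\vze,\ \nu_1/\sqrt M,\ \vzero,\ \vg'\bigr)\in\R^M\times\R\times\R^{\ell'}\times\R^{M'} .
\end{equation}

\begin{lemma}\label{lem:hidenorm}
Let $C_1$ and $\ell$ be large enough. If a procedure is told $\|\vv\|$ and makes $d\le c_1\ell$ queries to $\vv$, then the laws of its output under the two secrets are within $1/20$ in total variation.
\end{lemma}

\begin{proof}
We allow $d$ queries to each of $P\vze$ and $\vg'$, and take those to $\vg'$ orthonormal. Given $\vze$ and $\|\vg'\|$, the vector $\vg'$ is uniform on a sphere. By rotation invariance, we may answer its $j$-th query by $g'_j$ without changing the law of the output. So we may suppose that, besides querying $P\vze$, the procedure receives $g_1',\dots,g_d'$ and $\|P\vze\|^2+X$. Here $X$ is an independent chi-square variable with $M'-d$ degrees of freedom.

The density of $X$ is unimodal and at most $C/\sqrt{M'-d}$. So a shift by $t$ changes its law by at most $C|t|/\sqrt{M'-d}$ in total variation. By \eqref{eq:norm}, replacing $\|P\vze\|^2+X$ by $\nu_2+X$ changes the law of the output by at most $C/\sqrt{C_1-1}\le1/50$ under each secret. After this replacement the extra data are independent of $\vze$ and of the secret, and Lemma~\ref{lem:hide} applies. The total is $2/50+2^{-8}+o(1)\le1/20$.
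\end{proof}

\section{The Optimal Number of Projections}
\label{sec:main}

We now combine the code and the mask in one polytope.

\begin{proposition}\label{pro:hull}
There are absolute constants $C_0\in\mathbb N$, $\gamma\in(0,1/10]$ and $\ell_*$ with the following property. Let $k,s$ be powers of two with $\ell=ks\ge\ell_*$. In some dimension less than $C_0\ell$ there are random vectors $\vv_0,\vv_1$ and a polytope $Q$ such that:
\begin{enumerate}
\item[(a)] $Q$ is the convex hull of at most $C_0k3^s$ points of norm at most $C_0\sqrt k$;
\item[(b)] with probability at least $0.98$, $\|\vv_0\|\le1$ and $\dist(\vv_0,Q)\le\gamma$;
\item[(c)] with probability at least $0.98$, $\|\vv_1\|\le1$ and $\dist(\vv_1,Q)\ge10\gamma$;
\item[(d)] if a procedure is told the norm of its input and makes at most $c_1\ell$ queries, then its output laws on $\vv_0$ and $\vv_1$ are within $1/20$ in total variation.
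\end{enumerate}
\end{proposition}

\begin{proof}
We work with tuples $(\vx',\vchi,\vw,\vt,\vp)$. Here $(\vx',\vchi)\in\R^\ell\times\R^{\ell'}$, the vectors $\vw,\vt\in\R^M$ vanish on the first $\ell$ coordinates, and $\vp\in\R^{M'}$. Extend the sets of Lemma~\ref{lem:sets} by zeros. For a large constant $H$, add the following sets, each vanishing outside the coordinates named.
\begin{itemize}
\item Split $\{\ell+1,\dots,M\}$ into groups of size $s$. For each group, take the $3^s$ vectors with $(w_j,t_j)\in\{(0,0),(H,H),(-H,H)\}$ for all $j$ in the group.
\item Split the coordinates of $\vp$ into groups of size $s$. For each group, take the $2^s$ vectors with entries $\pm H$ on it.
\end{itemize}
Give the new sets $r_i=H\sqrt{2s}$. The enlarged family $(V_i)$ has at most $C\ell$ sets and at most $Ck3^s$ vectors, and $R=\sum_ir_i\le Ck\sqrt s$. Each coordinate is still used by at most two sets. Define
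\[
\Phi(\vx',\vchi,\vw,\vt,\vp)=\Bigl(P(\vw+\eta S\vx'),\ \frac{1}{\sqrt M}\sum_jt_j,\ \vchi,\ \vp\Bigr),
\qquad Z=\Phi\Bigl(\sum_i\conv V_i\Bigr).
\]
The linear map $\Phi$ has norm at most $1$. The convex hulls of the new sets impose exactly the conditions $|w_j|\le t_j\le H$ and $|p_j|\le H$. Let $\vv$ be as in \eqref{eq:v}.

First let the secret be $1$. By Chebyshev's inequality, with probability $1-o(1)$ we have $|T|\le2\ell$ and $\nu_1\le\|\vxi\|_1+\ell^{1/4}\sqrt M$. Let $\Delta=\dist(\vv,Z)$, and take a tuple attaining this distance. Then $\|\vchi\|\le\Delta$, $\|P(\vw+\eta S\vx'-\vze)\|\le\Delta$, and
\[
\|\vw\|_1\le\sum_jt_j\le\|\vxi\|_1+(\Delta+\ell^{1/4})\sqrt M .
\]
Lemmas~\ref{lem:sets}(c) and~\ref{lem:decode} give $\kappa\eta\sqrt\ell/2\le14\Delta+2\ell^{1/4}$. So for large $\ell$,
\begin{equation}\label{eq:far}
\dist(\vv,Z)\ge\kappa\eta\sqrt\ell/30 .
\end{equation}

Now let the secret be $0$. By Lemma~\ref{lem:sets}(b) we may take $(\vx',\vchi)=(\vx,\vzero)$. Obtain $\vw$ and $\vp$ by clipping the entries of $\vxi$ and $\vg'$ to $[-H,H]$, and set $t_j=|w_j|$. Then
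\[
\dist(\vv,Z)\le2\|\vxi-\vw\|+\|\vg'-\vp\|+\bigl|\|\vxi\|_1-\nu_1\bigr|/\sqrt M .
\]
A standard normal variable $g$ has $\E(|g|-H)_+^2\le3/H^2$. So the right side has mean at most $(2+\sqrt{C_1})\sqrt{3\ell}/H+1$. Fix $H$ large. For large $\ell$, Markov's inequality then shows that, with probability at least $0.99$,
\begin{equation}\label{eq:near}
\dist(\vv,Z)\le\kappa\eta\sqrt\ell/600 .
\end{equation}

Next we turn the Minkowski sum into the hull of few points by a weighted Cayley embedding. Add one coordinate for each set, write $\vr=(r_i)_i$, and let $Q'$ be the convex hull of the points
\[
\frac{R}{r_i}\,(\Phi\vz,\ r_i\ve_i)-(\vzero,\vr),\qquad\vz\in V_i ,
\]
over all $i$. These points have norm at most $3R$. The elements of $Q'$ are exactly the vectors
\[
\Bigl(\Phi\sum_i\theta_i\vz_i,\ \bigl(r_i(\theta_i-1)\bigr)_i\Bigr),
\qquad\vz_i\in\conv V_i,\quad\theta_i\ge0,\quad\sum_ir_i\theta_i=R .
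\]
Taking all $\theta_i=1$ shows that $Z\times\{\vzero\}\subset Q'$. Since each coordinate is used by at most two sets,
$\|\sum_i(\theta_i-1)\vz_i\|^2\le2\sum_ir_i^2(\theta_i-1)^2$.
These two facts give
\[
\dist\bigl((\vv,\vzero),Q'\bigr)\le\dist(\vv,Z)\le\sqrt3\,\dist\bigl((\vv,\vzero),Q'\bigr).
\]

Finally, for a constant $C_2\ge1$ we have $\|\vv\|\le C_2\sqrt\ell$ with probability $1-o(1)$. Divide $Q'$ and $(\vv,\vzero)$ by $C_2\sqrt\ell$. This gives $Q$ and, under the two secrets, $\vv_0$ and $\vv_1$. Part (a) holds because $R/\sqrt\ell\le C\sqrt k$. Parts (b) and (c) follow from \eqref{eq:near} and \eqref{eq:far} with $\gamma=\kappa\eta/(600C_2)$. Part (d) is Lemma~\ref{lem:hidenorm}.
\end{proof}

Taking the cone over $Q$ leads to the main result.

\begin{theorem}\label{thm:main}
There are absolute constants $c,C,\eps_0>0$ such that, for all $n,m\ge1$, $0<\rho\le1/4$ and $0<\eps\le\eps_0$,
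\[
c\,\Gamma\le d^*(n,m,\rho,\eps)\le C\,\Gamma,
\qquad\Gamma=\min\left\{n,\ m,\ \frac{\log(2+m\rho^2\eps^2)}{\rho^2\eps^2}\right\}.
\]
The upper bound holds for all $\rho,\eps\in(0,1]$ and is attained by a safe procedure. The lower bound does not require safety, and holds already for $\vpsi=\vzero$.
\end{theorem}

\begin{proof}
The upper bound is Proposition~\ref{pro:upper}. For the lower bound, take $\eps_0=\gamma/(4C_0)$ and put
\[
\tau=\eps/\gamma\le1/4,\qquad k_{\max}=(4C_0\rho\tau)^{-2}\ge1 .
\]
Suppose that $k$ and $s$ are powers of two with
\begin{equation}\label{eq:ks}
k\le k_{\max},\qquad C_0k3^s\le m,\qquad C_0ks\le n,
\end{equation}
and that $\ell=ks\ge\ell_*$. We first show that $d^*>c_1\ell$.

Let $\vp_i$ be the points that generate $Q$ in Proposition~\ref{pro:hull}. Set $\vpsi=\vzero$ and
\[
\vn_i=\frac{(1,\tau\vp_i)}{\|(1,\tau\vp_i)\|},\qquad
\vb=\frac{(1,\tau\vv)}{\|(1,\tau\vv)\|},\qquad\vv\in\{\vv_0,\vv_1\},
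\]
padding with zeros up to dimension $n$. We have $1+\tau^2\|\vp_i\|^2\le1+(4\rho)^{-2}\le(2\rho)^{-2}$. So $\vz_0=(-1/2,\vzero)$ satisfies $\vn_i^T\vz_0\le-\rho$, and $\FS$ contains the ball of radius $\rho$ about $\vz_0$. By Lemma~\ref{lem:dual}, $\bmu(\vb)$ is the distance from $\vb$ to the cone $\{t(1,\tau\vp):t\ge0,\ \vp\in Q\}$.

On the event in Proposition~\ref{pro:hull}(b), this distance is at most $\tau\gamma=\eps$. On the event in (c), suppose that $(1,\tau\vv)$ were within $4\eps$ of a point $t(1,\tau\vp)$ of the cone. Then $|t-1|\le4\eps\le1/10$, and
\[
9\eps\le t\tau\|\vv-\vp\|\le\tau\|\vv-t\vp\|+|t-1|\,\tau\|\vv\|\le5\eps ,
\]
which is impossible. Hence $\bmu(\vb)\ge4\eps/\sqrt{1+\tau^2}>3\eps$ on that event.

So an $\eps$-accurate procedure outputs a value at most $2\eps$ with probability above $0.65$ when $\vv=\vv_0$, and with probability below $0.36$ when $\vv=\vv_1$. Given $\|\vv\|$, each query to $\vb$ can be answered by one query to $\vv$. Proposition~\ref{pro:hull}(d) therefore gives $d^*>c_1\ell$.

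It remains to choose $k$ and $s$. Assume $\min\{n,m\}\ge9C_0$. Choose $k$ and then $s$ as the largest powers of two satisfying
\[
k\le\min\Bigl\{k_{\max},\ \frac{m}{9C_0},\ \frac n{C_0}\Bigr\},\qquad
s\le\min\Bigl\{\log_3\frac{m}{C_0k},\ \frac{n}{C_0k}\Bigr\}.
\]
Then $k,s\ge1$ and \eqref{eq:ks} holds. If the first minimum is not $k_{\max}$, then $\ell\ge k\ge c\min\{n,m\}$. Otherwise $c(\rho\eps)^{-2}\le k\le(\rho\eps)^{-2}$, so $m/(C_0k)\ge\max\{9,\,m\rho^2\eps^2/C_0\}$ and
\[
\ell\ge\tfrac12\min\Bigl\{k\log_3\frac m{C_0k},\ \frac n{C_0}\Bigr\}\ge c\,\Gamma .
\]
In both cases $\ell\ge c\Gamma$, which proves the theorem when $\ell\ge\ell_*$.

If $\ell<\ell_*$ or $\min\{n,m\}<9C_0$, then $\Gamma$ is bounded by a constant, and it is enough to show $d^*\ge1$. For the half ball $\vn_1^T\vz\le0$ we have $\bmu(\vn_1)=0$ and $\bmu(-\vn_1)=1$, so at least one query is needed.
\end{proof}

The two ends of the range follow by substitution.

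\begin{corollary}\label{cor:ends}
Fix $\eps\in(0,\eps_0]$ and let $n\ge m\ge2$. For fixed $\rho\le1/4$, $d^*$ is of order $\log m$. For $\rho\le\min\{1/4,m^{-1/2}\}$, $d^*$ is of order $m$.
\end{corollary}

Randomness is essential to the first of these statements. A standard kernel argument shows that deterministic procedures gain at most a constant factor over \cite{WR}, even when $\rho=1/4$.

\begin{proposition}\label{pro:det}
Let $h=\lfloor\min\{n,m\}/2\rfloor\ge1$ and $\FS=\{\vz:\|\vz\|\le1,\ |z_i|\le1/4\text{ for }i\le h\}$. Every deterministic procedure making at most $h/16$ queries has error at least $1/4$ on some unit $\vb$.
\end{proposition}

\begin{proof}
Answer every query with $0$, and let $W$ be the common kernel of the queries. All unit vectors in $W$ produce the same output. Since $n-h>h/16$, $W$ contains a unit vector orthogonal to $\ve_1,\dots,\ve_h$, and there $\bmu=1$. The orthogonal projection onto $W\cap\mathrm{span}\{\ve_1,\dots,\ve_h\}$ has trace at least $15h/16$. So it has a diagonal entry at least $15/16$, and $W$ contains a unit $\vb$ with $b_i^2\ge15/16$ for some $i\le h$. For this vector, $\bmu(\vb)\le1/4+1/4=1/2$.
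\end{proof}

\section{The Simplified Problem}
\label{sec:simple}

The multiplier $\val$ of Proposition~\ref{pro:upper} merges the $m$ half spaces into one. If $N\val=\vzero$, then $\vpsi^T\val\le0$ because $\FS$ is nonempty, so $F(\val)\ge1$ and the ball alone does at least as well. Otherwise put $\bar\vn=N\val/\|N\val\|$ and $\bar\psi=\vpsi^T\val/\|N\val\|$, and consider
\begin{align}\label{eq:dome}
\begin{split}
\tilde\mu(\vb)=\max_{\vz\in\R^n}&\quad\vz^T\vb\\
\text{s.t.}&\quad\|\vz\|\le1,\qquad\bar\vn^T\vz+\bar\psi\le0 .
\end{split}
\end{align}
This dome contains $\FS$. Weak duality for \eqref{eq:dome}, with multiplier $\|N\val\|$, then gives
\[
\bmu(\vb)\le\tilde\mu(\vb)\le F(\val).
\]
The number $t=\bar\vn^T\vb$ is already known, so the usual dome formula \cite{XWR} applies with no further query:
\[
\tilde\mu(\vb)=
\begin{cases}
1,&t\le-\bar\psi,\\
-\bar\psi\,t+\sqrt{1-\bar\psi^2}\,\sqrt{1-t^2},&t>-\bar\psi .
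\end{cases}
\]

To screen a dictionary of $p$ features, run the procedure $\lceil\log_3(2p/\delta)\rceil$ times on each of $\pm\vb_i$ and keep the smallest value. Discard $\vb_i$ if $\pm\vq^T\vb_i+r\tilde\mu(\pm\vb_i)<1$ for both signs. This rule never discards a feature that the exact test keeps. By a union bound, with probability at least $1-\delta$ it discards every feature with $\max\{\mu(\vb_i),\mu(-\vb_i)\}<1-r\eps$.

\section{Conclusion}

We determined, up to absolute constants, how many projections of a feature are needed to evaluate a screening test over a ball cut by $m$ half spaces. The number is governed by the product of the accuracy and the inscribed radius. When this product is fixed, order $\log m$ projections replace the $m$ of \cite{WR}, and the test stays safe. When it is below $m^{-1/2}$ and the error is at most $\eps_0$, no method improves on $\min\{n,m\}$ by more than a constant factor in the worst case. Our results count projections and make no claim about running time, and we have not tried to optimize the constants. The optimal procedure is adaptive. We do not know whether the same count can be reached, over the whole range of parameters, with all directions drawn in advance.

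\end{document}
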